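# The optimal order of globally convergent point-to-point iterative processes for complex polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kung and Traub obtained local order $2^{N-1}$ from $N$ evaluations per step and no memory. We show that, for complex polynomials, global convergence costs exactly one of these evaluations. We consider stationary processes without memory that use values, and possibly consecutive derivatives, at adaptively chosen nodes. Their rules are semialgebraic, so norms, conjugation and comparisons are allowed, and their order is measured along almost every ray issuing from a simple root. For each $N\ge3$, we construct a derivative-free process of order $2^{N-2}$ which, in exact arithmetic, converges from every starting point for every nonconstant polynomial. Each of its orbits that tends to a simple root has $R$-order at least $2^{N-2}$. Conversely, every such process of higher order has an attracting cycle of period two for an open set of polynomials of each degree $d\ge4N$.

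**Keywords:** accessibility; derivative-free iterative processes; general convergence; Kung–Traub bound.

**2020 Mathematics Subject Classification:** 65H04; 65H05; 14P10.

## 1 Introduction

An iterative process for the equation $p(z)=0$, where $p$ is a complex polynomial, is usually judged by three quantities: its order, the number $N$ of evaluations in each step, and its accessibility, that is, the size of the set of starting points from which it converges.

The relation between the first two is understood for point-to-point processes, in which the next iterate depends only on the current one. Kung and Traub [9] reached order $2^{N-1}$ with $N$ function values. Woźniakowski [15] proved that this is optimal when consecutive derivatives may be used at each node, and a recent preprint of Colbrook [3] treats arbitrary derivatives.

Accessibility is mostly studied by experiment. Hernández-Verón, Magreñán, Martínez and Singh [5] looked for a derivative-free point-to-point process with the order and accessibility of Newton's method. For a scalar equation, their process is

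$$z_{n+1}=z_n-\frac{p(z_n)}{[z_n-h_n,z_n+h_n;p]},\qquad h_n=tol\,|p(z_n)|,\tag{1}$$

where $[x,y;p]=(p(x)-p(y))/(x-y)$. It uses three values and converges quadratically, and for $z^3-z$ they report convergence from at least $99.97\%$ of the points tested. However, (1) also inherits the failures of Newton's method. For $p(z)=\varepsilon(z^3-2z+2)$ with $\varepsilon$ small, it is $C^1$-close to Newton's map near the attracting cycle $\{0,1\}$, and so it has an attracting cycle too.

A process is *generally convergent* in degree $d$ if it finds a root for an open dense set of pairs $(p,z_0)$ with $\deg p=d$. McMullen [10] proved that no iteration in one variable that is complex rational in $z$ and $p$ has this property for $d\ge4$. The Weierstrass and Ehrlich–Aberth methods also fail [4, 11]. McMullen's theorem does not apply to processes that contain a norm, as (1) does, and Shub and Smale [12] obtained general convergence by allowing conjugation. Their process, like that of [8], uses all the derivatives of $p$, so $N$ grows with the degree. Other known guarantees rely on a step size that is known in advance or stored [6, 13], on many starting points [7], or on randomness [14].

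In this article, we determine what complete accessibility costs for point-to-point processes given by semialgebraic rules. The class and the notion of order are defined at the start of Section 2. We prove the following.

- For each $N\ge3$, a single derivative-free process of order $2^{N-2}$ converges from **every** starting point for **every** nonconstant polynomial. In particular, three values per step, the cost of (1), give global convergence with $R$-order two at simple roots.
- No process of order greater than $2^{N-2}$ is generally convergent in any degree $d\ge4N$, whatever norms, tests or safeguards it contains. This includes every process in the class that is optimal in the sense of Kung and Traub.

We know of no earlier deterministic point-to-point process that is generally convergent in all degrees with a bounded number of evaluations.

Several ingredients are classical. Following a ray in the plane of values, with estimates from Koebe's theorem, goes back to Smale [13], and our local step is the inverse interpolation of [9]. Lemma 7 adapts the perturbation argument behind the order bounds of [9, 15]. Interpolation has been used before to prescribe cycles of particular methods, as in [1]. What we add is a way of storing a step size in the residual $p(z)$ itself, and a proof that high order forces the last evaluation to steer the step rather than check it.

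Section 2 constructs the globally convergent process. Section 3 proves the obstruction and deduces the optimal order. Section 4 contains the conclusions.

We write $B(z,r)$ for the open disc with center $z$ and radius $r$. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 2 A derivative-free process that converges from every starting point

A *point-to-point process with $N$ evaluations* is an iteration $z_{n+1}=T_p(z_n)$ of the form

$$w_j=\varphi_j(z,v_1,\dots,v_{j-1}),\quad v_j=p^{(k_j)}(w_j)\quad(1\le j\le N),\qquad T_p(z)=\Phi(z,v_1,\dots,v_N).\tag{2}$$

The maps $\varphi_j$ and $\Phi$ do not depend on $p$, and $k_j$ is the number of indices $i<j$ with $w_i=w_j$. Thus a new node returns a value of $p$, and a repeated node returns the next derivative. We call $(z,v_1,\dots,v_N)$ the *data* of the step. The process is *derivative-free* if it ignores the answers with $k_j>0$.

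The process is *algebraic* if the $\varphi_j$ and $\Phi$ are semialgebraic functions of the real and imaginary parts of their arguments. This covers any finite program made of arithmetic operations, conjugation, moduli, radicals and comparisons.

The process has *order at least $s$* if, for every polynomial $p$, every simple root $\zeta$ and almost every $u$ with $|u|=1$,

$$T_p(\zeta+tu)-\zeta=O(t^s)\qquad\text{as }t\downarrow0.\tag{3}$$

The classical estimate $T_p(z)-\zeta=O(|z-\zeta|^s)$ implies (3). We return to it in Proposition 11. Finally, the process is *globally convergent* if $\{z_n\}$ converges to a root for every nonconstant $p$ and every $z_0\in\mathbb C$.

### 2.1 Construction of the process

Fix $N\ge3$ and put $q=2^{N-2}$. For $v\ne0$, define

$$\theta(v)=\begin{cases}\operatorname{Im}v/\operatorname{Re}v&\text{if }0<\operatorname{Im}v<\operatorname{Re}v,\\1&\text{otherwise,}\end{cases}\qquad V(v)=\min\{|v|^{1/4},\ \theta(v),\ |v|^{-2}\}.$$

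Then $0<V(v)\le1$. We also set $1/V(0)=+\infty$.

First, we define an interpolation step $K_\tau(z)$ aimed at a value $\tau$. Put $w_1=z$, $w_2=z+p(z)$ and $v_j=p(w_j)$. For $j\ge2$, let $w_{j+1}=I_j(\tau)$, where $I_j$ is the polynomial of degree less than $j$ with $I_j(v_i)=w_i$ for $i\le j$. Stop at the first $j\ge3$ for which

$$j=N,\qquad\text{or}\qquad v_j=\tau,\qquad\text{or}\qquad|v_j-\tau|>|v_1|^{3/2},$$

and set $K_\tau(z)=w_j$.

Now, we define the process. If $p(z)=0$, let $T_p(z)=z$. Otherwise, write $v=p(z)$, $\theta=\theta(v)$ and $V=V(v)$, and compute a trial point $y$ by the first rule that applies.

- **(F)** If $V=|v|^{1/4}$, then $y=K_\tau(z)$, with $\tau=|v|^q\theta^{-2}(1+i\theta/2)$.
- **(D)** If $V=\theta$, then $y=z+\gamma V^3v/[z,z+V^7;p]$, with $\gamma=-1-iV/8$.
- **(S)** If $V=|v|^{-2}$, then $y$ is given by the formula in (D), with $\gamma=1+i$.

The next iterate is

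$$T_p(z)=\begin{cases}y&\text{if }\ \operatorname{Re}(y-z)+\dfrac1{V(p(y))}\ge\dfrac1V+V^3,\\[2mm]z+\dfrac1V&\text{otherwise.}\end{cases}\tag{4}$$

The second line is also used if computing $y$ requires a division by zero.

Process (4) is algebraic and derivative-free, and it commutes with translations of $z$. Including the value $p(y)$, it uses three values in cases (D) and (S), and at most $N$ in case (F).

In the plane of values, rule (S) spirals outwards until the residual enters a thin region just above the positive real axis. Rule (D) descends through that region, with a step size recorded in the argument of the residual. Rule (F) is the fast final phase. Test (4) ensures that no failure can erase the progress already made.

### 2.2 Global convergence

In the rest of this section, $p$ is a fixed polynomial of degree $d\ge1$, and constants may depend on $p$ and $N$. Along an orbit, we write $V_n=V(p(z_n))$.

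**Lemma 1.** *If an orbit of (4) never lands on a root, then $V_n\to0$.*

*Proof.* Let $L_n=\operatorname{Re}z_n+1/V_n$. An accepted trial gives $L_{n+1}\ge L_n+V_n^3$. A rejected one gives $L_{n+1}=L_n+1/V_{n+1}\ge L_n+1$. Hence $L_{n+1}\ge L_n+V_n^3$ in all cases.

Since $|z|\le C(1+|p(z)|)$ and $|p(z_n)|\le V_n^{-1/2}$, we also have $L_n\le C/V_n$. If $V_n$ did not tend to zero, the first inequality would give $L_n\to\infty$. The second would then give $V_n\to0$, a contradiction. □

It therefore suffices to study steps with $V$ small.

**Lemma 2.** *In cases (D) and (S), if $V$ is small enough, then $y$ is well defined and accepted. Moreover, uniformly as $V\to0$,*

$$y-z=o(V^2),\qquad\log\frac{p(y)}v=\gamma V^3+O(V^5).\tag{5}$$

*Proof.* For small $V$, the disc $\Delta=B(v,V|v|/2)$ contains no critical value of $p$. In case (S), this is because $|v|=V^{-1/2}$ is large. In case (D), the disc lies in the open sector $0<\arg w<2V$, and there are only finitely many critical values.

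Thus $p$ has a univalent inverse branch on $\Delta$ that sends $v$ to $z$. By Koebe's one-quarter theorem, its image contains $B(z,R)$, where $R=V|v|/(8|p'(z)|)$. On this disc, $|p-v|<V|v|/2=4R|p'(z)|$. Cauchy's estimates give

$$p(z+h)-v=p'(z)\,h\,\bigl(1+O(|h|/R)\bigr),\qquad|h|\le R/2.\tag{6}$$

Applied to the leading coefficient $a_d$, they also give $|a_d|R^d\le V|v|/2\le V^{1/2}$. Hence $R\to0$.

Next, let $Z$ be the set of roots. Then

$$\frac{|v|}{|p'(z)|}\ge\frac{\operatorname{dist}(z,Z)}d\ge c\min\{1,|v|\}\ge cV^4,$$

so $R\ge cV^5$. By (6), we have $[z,z+V^7;p]=p'(z)(1+O(V^2))$. Therefore, $y$ is well defined and $y-z=O(V^2R)$. A second use of (6) gives $p(y)=v(1+\gamma V^3+O(V^5))$, which proves (5).

In case (D), it follows that

$$\theta(p(y))=V-V^4/8+O(V^5),\tag{7}$$

and so $1/V(p(y))\ge1/V+V^2/8+O(V^3)$. In case (S), we have $1/V(p(y))\ge|p(y)|^2=1/V+2V^2+O(V^4)$. Since $y-z=o(V^2)$, the trial is accepted in both cases. □

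**Lemma 3.** *Let $z\ne\zeta$ be close enough to a root $\zeta$, let $v=p(z)$, and let $|\tau|\le2|v|^{3/2}$. Then $y=K_\tau(z)$ is well defined, $y-\zeta=O(|z-\zeta|)$ and $|p(y)|\le|v|/2$. If $\zeta$ is simple, then*

$$p(y)=\tau+O(|v|^q).\tag{8}$$

*Proof.* Suppose that $\zeta$ is simple. Let $\psi$ be the local inverse of $p$, and put $\epsilon_j=|v_j-\tau|$. Then $v_2\ne v_1$, $\epsilon_1\neq0$ and $\epsilon_1,\epsilon_2=O(|v|)$. The divided differences of $\psi$ of order at most $N$ are bounded near $0$. The interpolation error formula therefore gives $|w_{j+1}-\psi(\tau)|\le C\epsilon_1\cdots\epsilon_j$, and hence

$$\epsilon_{j+1}\le C\epsilon_1\cdots\epsilon_j,\qquad j\ge2.$$

By induction, $\epsilon_j=O(|v|^{2^{j-2}})$ for $j\ge2$, so the third stopping condition never occurs. If $j\ge3$ and $\epsilon_j\ne0$, the same inequality shows that $\epsilon_j<\epsilon_i$ for all $i<j$. Thus the interpolation values are distinct for as long as they are needed. The computation ends with $v_j=\tau$ or $j=N$. This gives (8), and the other assertions follow from it.

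Suppose now that $\zeta$ has multiplicity $k\ge2$. Then $v=o(|z-\zeta|)$, so $[z,z+v;p]=p'(z)(1+o(1))$. As $\tau=o(|v|)$, we obtain

$$w_3-\zeta=\bigl(1-1/k+o(1)\bigr)(z-\zeta),\qquad v_3=\bigl((1-1/k)^k+o(1)\bigr)v.$$

Since $1/4\le(1-1/k)^k<1/e$, the computation stops at $j=3$ and $|v_3|\le|v|/2$. □

In case (F), we have $\theta\ge|v|^{1/4}$ and $q\ge2$, so $|\tau|\le2|v|^{3/2}$. If $V$ is small, then $z$ is near a root, and Lemma 3 gives $y-z=o(1)$ and $1/V(p(y))\ge2^{1/4}/V$. Hence these trials are accepted as well.

**Theorem 4.** *For every nonconstant complex polynomial $p$ and every $z_0\in\mathbb C$, process (4) converges to a root of $p$.*

*Proof.* We may assume that no iterate is a root. By Lemma 1, $V_n\to0$. From some index on, therefore, all trials are accepted and the estimates above apply. We consider only such indices.

First, the steps cannot all be of type (S). Otherwise $|p(z_n)|=V_n^{-1/2}\to\infty$, and (5) gives $\sum V_n^3=\infty$. Again by (5), the argument of $p(z_n)$ increases without bound, by positive increments of at most $2V_n^3$. Just after it passes a multiple of $2\pi$, we have $\theta(p(z_{n+1}))\le3V_n^3<|p(z_{n+1})|^{-2}$. The next step is then not of type (S).

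Second, a step of type (D) or (F) is never followed by one of type (S). After (F), the residual is small. After (D), by (5) and (7),

$$\theta(p(z_{n+1}))<V_n\le|p(z_n)|^{-2}<|p(z_{n+1})|^{-2}.$$

So eventually only (D) and (F) occur, and both decrease $|p(z_n)|$.

Third, the steps cannot all be of type (D) from some index on. Otherwise, (7) and $V_n\to0$ give $\sum V_n^3=\infty$. By (5) and (7), the logarithm of $|p(z_n)|^{1/4}/V_n$ decreases at each step by $(1/8+o(1))V_n^3$. This quotient would then tend to zero, although it is at least $1$.

Hence (F) occurs infinitely often. At those steps, $|p(z_n)|=V_n^4$, so $p(z_n)\to0$ by monotonicity. Finally, $z_{n+1}-z_n\to0$ and $p$ has finitely many roots, so the sequence converges to one of them. □

### 2.3 Order of convergence

**Theorem 5.** *Process (4) has order at least $q=2^{N-2}$; in fact, (3) holds for all directions but one. Moreover, every orbit that converges to a simple root $\zeta$ has $R$-order at least $q$, that is,*

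$$|z_n-\zeta|\le C\vartheta^{q^n}$$

*for some $C>0$ and $\vartheta\in(0,1)$ depending on the orbit.*

*Proof.* By (8), a step of type (F) near a simple root $\zeta$ satisfies

$$p(T_p(z))=|v|^q\theta^{-2}\bigl(1+i\theta/2+O(\theta^2)\bigr).\tag{9}$$

If $p'(\zeta)u$ is not a positive real number, then $\theta(p(\zeta+tu))$ is bounded below as $t\downarrow0$. Thus (F) applies, and (9) gives (3).

Now, take an orbit that converges to $\zeta$ without landing on it. Write $a_n=|p(z_n)|$ and $\theta_n=\theta(p(z_n))$. At a late step of type (F), (9) and $\theta_n\ge a_n^{1/4}$ give $a_{n+1}\le Ca_n^{3/2}$. They also give a $\theta^*>0$ such that, if $\theta_n\le\theta^*$, then

$$\theta_n/4\le\theta_{n+1}\le\theta_n,\qquad a_{n+1}^{1/4}\le a_n^{1/4}/4\le\theta_{n+1}.$$

So a late step of type (F) with $\theta_n\le\theta^*$ is followed only by steps of the same kind.

By (7), a late step of type (F) that follows one of type (D) has $\theta_n\le\theta^*$. Since (F) occurs infinitely often, all steps are eventually of type (F). Whether or not $\theta_n$ falls below $\theta^*$, we have $\theta_n\ge c4^{-n}$. Thus, for some $C\ge1$ and all large $n$,

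$$a_{n+1}\le Ca_n^{3/2},\qquad a_{n+1}\le C\,16^na_n^q.$$

Put $x_n=C\,16^{n+1}a_n$. The first inequality and $a_n\to0$ give $x_n\to0$. The second gives $x_{n+1}\le x_n^q$, because $q\ge2$. The result follows, since $|z_n-\zeta|=O(a_n)$. □

## 3 On the accessibility of processes of higher order

In Sections 3.1 and 3.2, we fix an algebraic process (2), not necessarily derivative-free, with $N\ge2$ evaluations and order at least $s>2^{N-2}$. We may take $s$ rational.

We use the following standard facts [2].

- Sets defined from semialgebraic sets by first-order formulas are semialgebraic.
- A semialgebraic map on $\mathbb R^l$ is $C^\infty$ on an open dense semialgebraic set.
- For a semialgebraic subset of $\mathbb R^l$, having measure zero, having empty interior, being nowhere dense and having dimension less than $l$ are equivalent. The boundary of a semialgebraic set has these properties.
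- If the fibers of a semialgebraic map have dimension at most $k$, taking preimages raises dimension by at most $k$.

All derivatives of $\varphi_j$, $\Phi$ and $T_p$ below are real derivatives.

### 3.1 The role of the last evaluation

**Lemma 6.** *Let $A\subset\mathbb R^l\times\mathbb C^n$ be semialgebraic. There is a $\kappa\in(0,1)$ such that, whenever a section $A_y\subset\mathbb C^n$ has empty interior, every polydisc of polyradius $r$ contains a polydisc of polyradius $\kappa r$ disjoint from $A_y$.*

*Proof.* The set $A_y$ is described by the signs of a fixed number of real polynomials of bounded degree. Let $P$ be the product of those that are not identically zero. All the signs are locally constant where $P\ne0$, so $A_y\subset\{P=0\}$.

After an affine change of variables, the polydisc is the unit one. Normalize $P$ so that the maximum of $|P|$ on the closed polydisc of radius $1/2$ is $1$. By equivalence of norms, the gradient of $P$ on the unit polydisc is bounded in terms of $n$ and the degree. Thus $P$ has no zero in a polydisc of fixed radius around a point where that maximum is attained. □

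Let $\Omega\subset\mathbb C^{N+1}$ be an open dense semialgebraic set of data on which the $\varphi_j$ and $\Phi$ are $C^\infty$ and the pattern of coincidences $w_i=w_j$ is locally constant. If the data of $(p,z)$ lie in $\Omega$, then they depend smoothly on $z$ and on the coefficients of $p$ nearby.

Let $\Lambda\subset\mathbb C$ be the closure of the set of critical values of $\varphi_1,\dots,\varphi_N$ on $\Omega$. By Sard's theorem, this semialgebraic set is nowhere dense.

Let $X$ be the space of triples $(g,\zeta,z)$, where $\zeta,z\in\mathbb C$ and $g$ is a polynomial of degree less than $N$, normed by its largest coefficient. To a triple we associate $p(x)=(x-\zeta)g(x)$. By Hermite interpolation, the polynomials of degree at most $N$ that produce given data form a complex line. Also, $(g,\zeta)\mapsto p$ is finite-to-one for $g\ne0$. Counting dimensions, we see that the triples with data outside $\Omega$ form a nowhere dense subset of $X$.

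Next, we make (3) uniform. For each integer $k\ge1$, consider the set of $(g,\zeta,u)$ with $|u|=1$ such that

$$|T_p(\zeta\pm tu)-\zeta|\le kt^s\qquad\text{for }0<t<1/k\text{ and both signs}.$$

These sets are semialgebraic and their union has full measure. So one of them has an interior point $(g^*,\zeta^*,u^*)$, which we may choose with $\zeta^*\notin\Lambda$. Fix a small $\beta>0$. For $\delta>0$, consider the disjoint discs

$$D_0=B(\zeta^*,\beta\delta),\qquad D_1=B(\zeta^*+\delta u^*,\beta\delta).$$

Let $X_\delta$ be the set of triples with $\|g-g^*\|<\beta$ and $(\zeta,z)\in(D_0\times D_1)\cup(D_1\times D_0)$. Then, for all small $\delta$,

$$|T_p(z)-\zeta|\le C\delta^s\qquad\text{on }X_\delta.\tag{10}$$

An *$\eta$-box* is a polydisc contained in $X_\delta$, of radius $\eta$ in the coefficients of $g$ and radius $\eta\delta$ in $\zeta$ and $z$.

**Lemma 7.** *For each $\eta>0$, there is a $c>0$ with the following property. For every small $\delta$ and every $\eta$-box with center $(g_0,\zeta_0,z)$, there are data $(z,v_1,\dots,v_N)$ and discs $B_0,\dots,B_N$ such that:*

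*(i) for each $\xi\in B_k$, some triple $(g,\xi,z)$ in the box has $v_1,\dots,v_k$ as its first $k$ answers;*

*(ii) the radius of $B_k$ is at least $c\,\delta^{\max\{1,2^{m_k-1}\}}$, where $m_k$ is the number of $j\le k$ with $w_j\notin\Lambda$.*

*Proof.* Let $\varepsilon\le\min\{\eta,1/4\}$ be a small constant. We construct discs $B_k=B(\zeta_k,r_k)$, numbers $\pi_k$, and polynomials $p_k$ that vanish at $\zeta_k$ and have first answers $v_1,\dots,v_k$. Start with $p_0=(x-\zeta_0)g_0$, $r_0=\varepsilon\delta$ and $\pi_0=1$. At stage $k$, put

$$\Pi_k(x)=\prod_{j\le k}\frac{x-w_j}{1+|w_j|},\qquad p_{k,\xi}=p_k-\frac{p_k(\xi)}{\Pi_k(\xi)}\,\Pi_k\quad(\xi\in B_k).$$

The polynomial $p_{k,\xi}$ has degree at most $N$, vanishes at $\xi$, and has the same first $k$ answers as $p_k$.

If $k<N$, the node $w_{k+1}$ is therefore independent of $\xi$. Choose $\zeta_{k+1}$ with $|\zeta_{k+1}-\zeta_k|=r_k/2$ and $|\zeta_{k+1}-w_{k+1}|\ge r_k/2$. Let $p_{k+1}=p_{k,\zeta_{k+1}}$, let $v_{k+1}$ be its next answer, and set

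$$\pi_{k+1}=\begin{cases}\pi_kr_k&\text{if }w_{k+1}\notin\Lambda,\\\pi_k&\text{if }w_{k+1}\in\Lambda,\end{cases}\qquad r_{k+1}=\varepsilon\min\{r_k,\pi_{k+1}\}.$$

The discs are nested, and $B_{k+1}$ is at distance at least $r_k/4$ from $w_{k+1}$. For small $\delta$, their distance from $\Lambda$ is bounded below. Hence $|\Pi_k|\ge c_1\pi_k$ on $B_k$, with $c_1>0$ independent of $\varepsilon$ and $\delta$.

On the other hand, $|p_k(\xi)|\le Cr_k\le C\varepsilon\pi_k$, and the coefficients of $\Pi_k$ are bounded by $1$. By induction, $p_{k,\xi}-p_0=O(\varepsilon)$, and so $p_{k,\xi}/(x-\xi)-g_0=O(\varepsilon)$. Choosing $\varepsilon$ small in terms of $\eta$ proves (i).

For this fixed $\varepsilon$, we have $\pi_k=1$ and $r_k\asymp\delta$ while $m_k=0$. Afterwards, induction gives $\pi_k\asymp r_k\asymp\delta^{2^{m_k-1}}$. This proves (ii). □

We call a pair $(p,z)$ *regular* if:

- (R1) its data lie in $\Omega$;
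- (R2) none of its nodes lies in $\Lambda$;
- (R3) the real $2\times2$ matrix $\partial\Phi/\partial v_N$ is invertible at its data;
- (R4) $\|DT_p(z)\|<1$.

Regularity is an open semialgebraic condition. Condition (R3) says that the last answer moves the next iterate freely.

**Lemma 8.** *For each $\eta>0$ and all small enough $\delta$, every $\eta$-box contains a triple whose pair $(p,z)$ is regular.*

*Proof.* Consider the subsets of $X$ defined by (R1) and by (R2). Within the first, consider also the subsets defined by (R3), by $J\ge1/4$ and by $J\le-1/4$, where $J$ is any entry of $DT_p(z)$. Apply Lemma 6 to the union of their boundaries. It gives a $\kappa\eta$-box inside the given box, on which each of these conditions holds everywhere or nowhere. Condition (R1) holds there, because it holds on a dense set. We apply Lemma 7 to this smaller box.

Suppose that (R2) fails. Then $m_N\le N-1$, so $B_N$ has radius at least $c\delta^{2^{N-2}}$. But, by (10), every point of $B_N$ is within $C\delta^s$ of the single point $\Phi(z,v_1,\dots,v_N)$. This is impossible for small $\delta$.

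Suppose that (R3) fails. The disc $B_{N-1}$ has radius at least $c\delta^{2^{N-2}}$. By (10), each of its points is within $C\delta^s$ of a critical value of the map $v\mapsto\Phi(z,v_1,\dots,v_{N-1},v)$, defined on the corresponding section of $\Omega$. These critical values form a null set, which is a section of one fixed semialgebraic set. By Lemma 6, $B_{N-1}$ contains a disc of radius $c'\delta^{2^{N-2}}$ free of them. This is again impossible for small $\delta$.

Finally, suppose that $J\ge1/4$ or $J\le-1/4$ throughout the box. Fix $g$ and $\zeta$, and move $z$ along a diameter parallel to the appropriate coordinate axis. Then $T_p(z)$ varies by at least $\kappa\eta\delta/4$. This contradicts (10), since $s>1$. So all four entries have modulus less than $1/4$, and (R4) holds. □

### 3.2 Existence of attracting cycles

**Theorem 9.** *Let an algebraic process (2) with $N\ge2$ evaluations have order at least $s>2^{N-2}$. Then, for every $d\ge4N$, there is an open set of polynomials of degree $d$, containing monic ones, for which $T_p$ has an attracting cycle of period two. In particular, the process fails to converge on a nonempty open set of pairs $(p,z_0)$ and is not generally convergent in degree $d$.*

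*Proof.* First, we find two regular steps in opposite directions. Let $\mathcal R\subset\mathbb C^2$ be the set of points $(z,T_p(z))$ arising from regular pairs in $X$. Let $\mathcal R'$ be its image under exchange of the coordinates. Both sets are semialgebraic. By Lemma 6, there is an $\eta>0$, independent of $\delta$, such that $D_0\times D_1$ contains a bidisc

$$\mathcal B=B(a,2\eta\delta)\times B(b,2\eta\delta)$$

that misses their boundaries.

For small $\delta$, Lemma 8 gives a regular pair $(p,z)$ in the $\eta$-box centered at $(g^*,b,a)$. By (10), $(z,T_p(z))\in\mathcal B$. Thus $\mathcal B$ meets $\mathcal R$ and, being connected, lies in $\mathcal R$. The box centered at $(g^*,a,b)$ shows in the same way that $\mathcal B\subset\mathcal R'$. So there are regular pairs $(p_1,a)$ and $(p_2,b)$ with

$$T_{p_1}(a)=b,\qquad T_{p_2}(b)=a,\qquad a\ne b.\tag{11}$$

Second, we separate their nodes. Denote their data by $(a,v_1,\dots,v_N)$ and $(b,v_1',\dots,v_N')$, and their nodes by $w_j$ and $w_j'$. By (R3) and the implicit function theorem, the variables

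$$a,\ v_1,\dots,v_{N-1},\qquad b,\ v_1',\dots,v_{N-1}'$$

can be varied freely in a neighborhood, with $v_N$ and $v_N'$ adjusted to preserve (11).

Each $w_j$ depends only on the first group of variables, and it is a submersion of them by (R1) and (R2). Each $w_k'$ depends only on the second group. Hence every equation $w_j=w_k'$ defines a nowhere dense set, and an arbitrarily small variation makes the two sets of nodes disjoint. The pattern of coincidences within each step does not change. By Hermite interpolation, the new data are therefore produced by polynomials close to $p_1$ and $p_2$, and the new pairs are still regular. We keep the same notation for them.

Finally, the polynomials $W_1=\prod_j(x-w_j)^2$ and $W_2=\prod_j(x-w_j')^2$ are coprime, and $\deg W_1W_2=4N$. For each $d\ge4N$, the Chinese remainder theorem gives a monic polynomial $p$ of degree $d$ with

$$p\equiv p_1\pmod{W_1},\qquad p\equiv p_2\pmod{W_2}.$$

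By the chain rule, $T_p(a)$ and $DT_p(a)$ are determined by the numbers $p^{(k_j)}(w_j)$ and $p^{(k_j+1)}(w_j)$. These are the same for $p$ as for $p_1$. The same holds at $b$ with $p_2$. So $T_p$ exchanges $a$ and $b$, and its derivative has norm less than $1$ at both points.

By (R1), $T_p(z)$ is smooth in $(p,z)$ near these two points. For all polynomials near $p$, the iteration therefore maps two fixed disjoint closed discs around $a$ and $b$ into each other as a contraction. This gives the attracting cycle. □

### 3.3 Efficiency and accessibility analysis

Theorems 4, 5 and 9 give the main result.

**Theorem 10.** *Let $N\ge3$. Among algebraic point-to-point processes (2) with $N$ evaluations that are globally convergent, the largest order in the sense of (3) is exactly $2^{N-2}$. The same is true if only general convergence in infinitely many degrees is required. The maximum is attained by the derivative-free process (4).* □

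Theorem 9 with $N=2$ also shows that three evaluations are necessary for a globally convergent algebraic process of any order $s>1$.

Process (4) has one exceptional direction at each simple root. To finish, we show that the constant $2^{N-2}$ does not come from this feature. Call a process *algebraic near roots* if it evaluates $p(z)$ first and agrees with an algebraic process whenever $(2+|z|)|p(z)|<1$.

**Proposition 11.** *Let $N\ge3$. Among globally convergent processes with $N$ evaluations that are algebraic near roots, the largest $s$ for which $T_p(z)-\zeta=O(|z-\zeta|^s)$ at all simple roots is $2^{N-2}$.*

*Proof.* For the upper bound, apply the proof of Theorem 9 to the algebraic process, which we may take to evaluate $p(z)$ first. Add the inequality $(2+|z|)|p(z)|<1$ to the definition of a regular pair. It holds on $X_\delta$ for small $\delta$, and it makes the resulting cycle an attracting cycle of the given process.

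For the lower bound, fix the roots and, at other points, put

$$M=\max\{2+|z|,\,1/|p(z)|\},\qquad\Gamma(t)=t\,e^{it^4}\sin t.$$

Take $y=K_0(z)$ if $M=1/|p(z)|$, and $y=\Gamma(M)$ otherwise. Move to $y$ if it is defined and $|p(y)|\le1/(2M)$, and move to $M-2+M^{-6}$ otherwise. This process is algebraic near roots, and Lemma 3 gives the estimate with $s=2^{N-2}$.

Along an orbit that never lands on a root, $M_{n+1}\ge M_n+M_n^{-6}$, so $M_n\to\infty$. By Lemma 3, once $M_n=1/|p(z_n)|$ at a large index, this equality persists and the orbit converges to a root. An accepted trial at a large index also leads to this situation. The only remaining possibility is that, eventually, all trials are $\Gamma(M_n)$, all are rejected, and $M_{n+1}=M_n+M_n^{-6}$.

Let $\zeta$ be a root. There are arbitrarily large $t$ with $t\sin t=|\zeta|$. Changing $t$ by $O(t^{-3})$ to adjust the phase, we obtain $\Gamma(t)=\zeta+O(t^{-2})$. Since $\Gamma'(t)=O(t^4)$, infinitely many $n$ satisfy $|p(\Gamma(M_n))|=O(M_n^{-2})$. These trials are eventually accepted, a contradiction. □

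## 4 Conclusions

For complex polynomials and algebraic point-to-point processes of the form (2), with order measured by (3), global convergence lowers the optimal order from $2^{N-1}$ to exactly $2^{N-2}$. One evaluation has to be spent on checking the step, one is enough for all polynomials and all starting points, and derivatives bring no advantage. In particular, the three function values used in [5] suffice for complete accessibility with $R$-order two at simple roots.

These results assume exact arithmetic. Process (4) takes very small steps outside its final phase, and we do not claim that it is competitive in practice. The obstruction does not cover rules that use rounding, or rules that evaluate a derivative at a node without the lower derivatives there. Bounds for the total number of steps, and the corresponding optimal order for systems of equations, are left open.

## References

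[1] S. Amat, S. Busquier, and S. Plaza, "A construction of attracting periodic orbits for some classical third-order iterative methods," *J. Comput. Appl. Math.*, vol. 189, pp. 22–33, 2006.

[2] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Berlin, Springer, 1998.

[3] M. J. Colbrook, "Adversarial Wronskians: A proof of the Kung–Traub conjecture," arXiv:2610.40660, 2026.

[4] T. Grabbel, N. Srkalovic, and D. Schleicher, "The Ehrlich–Aberth root finder is not generally convergent," arXiv:2611.02143, 2026.

[5] M. Á. Hernández-Verón, Á. A. Magreñán, E. Martínez, and S. Singh, "An improvement of derivative-free point-to-point iterative processes with central divided differences," *Int. J. Nonlinear Sci. Numer. Simul.*, 2022, doi:10.1515/ijnsns-2021-0245.

[6] M. W. Hirsch and S. Smale, "On algorithms for solving $f(x)=0$," *Comm. Pure Appl. Math.*, vol. 32, pp. 281–312, 1979.

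[7] J. Hubbard, D. Schleicher, and S. Sutherland, "How to find all roots of complex polynomials by Newton's method," *Invent. Math.*, vol. 146, pp. 1–33, 2001.

[8] B. Kalantari, "The robust Newton method for polynomials and its polynomiography," arXiv:2003.00372.

[9] H. T. Kung and J. F. Traub, "Optimal order of one-point and multipoint iteration," *J. ACM*, vol. 21, pp. 643–651, 1974.

[10] C. McMullen, "Families of rational maps and iterative root-finding algorithms," *Ann. of Math.*, vol. 125, pp. 467–493, 1987.

[11] B. Reinke, D. Schleicher, and M. Stoll, "The Weierstrass–Durand–Kerner root finder is not generally convergent," *Math. Comp.*, vol. 92, pp. 839–866, 2023.

[12] M. Shub and S. Smale, "On the existence of generally convergent algorithms," *J. Complexity*, vol. 2, pp. 2–11, 1986.

[13] S. Smale, "The fundamental theorem of algebra and complexity theory," *Bull. Amer. Math. Soc.*, vol. 4, pp. 1–36, 1981.

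[14] H. Sumi, "Negativity of Lyapunov exponents and convergence of generic random polynomial dynamical systems and random relaxed Newton's methods," *Comm. Math. Phys.*, vol. 384, pp. 1513–1583, 2021.

[15] H. Woźniakowski, "Maximal order of multipoint iterations using $n$ evaluations," in *Analytic Computational Complexity*, J. F. Traub, Ed., New York, Academic Press, 1976, pp. 75–107.
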